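\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title[A sharp degree threshold for patterned matrices]
{A sharp threshold for traces of even powers over the class of
symmetric patterned Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For Gaussian Toeplitz, Hankel, symmetric circulant and reverse circulant matrices of order $n$, the trace of an even power $p=o(\log n/\log\log n)$ is known to be asymptotically normal. We determine how far this range extends over the class of symmetric patterns with $O(n)$ independent standard normal inputs, each used at most $\Delta$ times in a row, where $\Delta$ is fixed. For even $p$, the standardized trace converges in total variation to $N(0,1)$ for all such patterns if
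$(\log n-p\log(\Delta p/2))/\sqrt p\to\infty$.
When $n$ runs through powers of two, this condition is also necessary. For $\Delta=1$ the counterexamples are explicit symmetric Latin squares. In particular, every even $p\le\log n/\log\log n$ is admissible, whereas for even $p\sim(1+\delta)\log n/\log\log n$, $\delta>0$, suitable patterns have stable limits of any prescribed index in $(0,2)$.
\end{abstract}

\maketitle

\section{Introduction and main results}

If $M_n$ is a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, its simplest linear eigenvalue statistics are the power sums
$$
\Tr(M_n^p)=\sum_{i=1}^n\lambda_i^p .
$$
For fixed $p$ the whole spectrum contributes to this sum, and for very large $p$ only the extreme eigenvalues do. One can therefore ask how fast $p$ may grow before a central limit theorem (CLT) breaks down. Growing powers of Wigner matrices were studied by Sinai and Soshnikov \cite{SS}. For power sums of independent variables, the passage from normal to stable limits is described in \cite{BBM}, \cite{Ja} and \cite{Sc}.

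Here we consider patterned matrices, which contain only about $n$ independent variables. For fixed $p$, CLTs for Toeplitz, Hankel and circulant matrices with general entries are proved in \cite{LSW} and \cite{AS2}. Kiran Kumar, Maurya and Saha \cite{KMS2} showed that for fixed even $p$ the CLT holds for a wide class of symmetric patterns. For growing $p$, Chatterjee treated the Toeplitz matrix, and Adhikari and Saha treated the other classical patterns. We quote the part of their results that concerns symmetric matrices and even powers. Throughout, $\widehat W=(W-\E W)/\sqrt{\var W}$.

\begin{result}[Theorem 4.5 in \cite{Ch}; Theorems 2 and 3 in \cite{AS}]\label{res:known}
Let $M_n$ be the symmetric Toeplitz, symmetric circulant, reverse circulant or Hankel matrix with independent standard normal inputs, and let $W_n=\Tr(M_n^{p_n})$. If $p_n\ge2$ is even and $p_n=o(\log n/\log\log n)$, then $\widehat W_n\to N(0,1)$ in total variation.
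\end{result}

Rajasekaran \cite{Ra} obtained the same range for versions of these matrices with partially correlated entries. In these works the scale $\log n/\log\log n$ arises from losses of the form $(\log n)^p$ and $p^p$, and it looks like an artefact of the proof. We show that it is the true scale for patterned matrices as a class, and we find the exact condition on $p_n$. We are not aware of an earlier result on the range of degrees valid for such a class. We first describe the class and our main example.

\vspace{.2cm}
\noindent{\bf Patterned matrix:} Fix integers $\Delta,K\ge1$. A \emph{$(\Delta,K)$-pattern} of order $n$ is a symmetric $n\times n$ array $L$ containing at most $Kn$ different symbols, none of which occurs more than $\Delta$ times in a row. The row condition is that of Bose and Sen \cite{BS}. The corresponding \emph{Gaussian patterned matrix} is
$$
M_n=(X_{L(i,j)})_{i,j=1}^n,
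$$
where the $X_a$ are independent standard normal variables. The reverse circulant pattern $i+j \bmod n$ has $(\Delta,K)=(1,1)$, and the Hankel pattern $i+j$ has $(\Delta,K)=(1,2)$. The Toeplitz pattern $|i-j|$ and the symmetric circulant pattern $\min(|i-j|,n-|i-j|)$ have $(\Delta,K)=(2,1)$. The $(1,1)$-patterns are exactly the symmetric Latin squares.

\vspace{.2cm}
\noindent{\bf A Latin square over a finite field:} Let $\F$ be a field of characteristic two with $q$ elements. Let $V$ be an additive subgroup with $k<q$ elements, and let $I\ne V$ be a coset of $V$, so that $0\notin I$. Index the rows and columns by $I\times\F$ and put
\begin{equation}\label{eq:latin}
L\big((i,u),(j,w)\big)=\big(i+j,\ ij(u+w)\big)\in V\times\F .
\end{equation}
The row $(i,u)$ and the symbol determine first $j$ and then $w$. Thus $L$ is a symmetric Latin square of order $n=kq$.

\vspace{.2cm}
In the next three theorems $\Delta$ and $K$ are fixed, $p_n\ge2$ is even, $W_n=\Tr(M_n^{p_n})$, and
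$$
D_n=\frac{\log n-p_n\log(\Delta p_n/2)}{\sqrt{p_n}} .
$$
Limits may be taken along any infinite set of values of $n$.

\begin{theorem}\label{thm:clt}
If $D_n\to+\infty$, then $\widehat W_n\to N(0,1)$ in total variation for every sequence of Gaussian matrices $M_n$ with $(\Delta,K)$-patterns.
\end{theorem}

\begin{theorem}\label{thm:fail}
Suppose that $n$ runs through an infinite set of powers of two and that $D_n$ is bounded above. Then there are Gaussian matrices $M_n$ with $(\Delta,1)$-patterns such that no subsequence of $\widehat W_n$ converges in distribution to $N(0,1)$. For $\Delta=1$ the patterns can be taken of the form \eqref{eq:latin}.
\end{theorem}

So, along powers of two, the CLT holds for all $(\Delta,K)$-patterns if and only if $D_n\to+\infty$. To express this in terms of the degree, define $p_*$ by $(\Delta p_*/2)^{p_*}=n$. Then
$$
p_*=\frac{\log n}{\log\log n-\log\log\log n+\log(\Delta/2)+o(1)},
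$$
and $D_n\to+\infty$ is equivalent to $(p_*-p_n)\log p_*/\sqrt{p_*}\to+\infty$. In particular, Theorem \ref{thm:clt} covers all even $p_n\le\log n/\log\log n$. Theorem \ref{thm:fail} applies when $p_n\ge(1+\delta)\log n/\log\log n$ for a fixed $\delta>0$.

Slightly above $p_*$, the failure cannot be repaired by another choice of centring and scaling.

\begin{theorem}\label{thm:stable}
Let $0<\alpha<2$, and let $n$ run through an infinite set of powers of two. Suppose that $p_n\le\frac18\log n$ and $\liminf p_nn^{-1/p_n}>4/(\alpha\Delta)$. Then there are Gaussian matrices $M_n$ with $(\Delta,1)$-patterns, and constants $a_n\in\R$ and $b_n>0$, such that $(W_n-a_n)/b_n$ converges in distribution to an $\alpha$-stable law with L\'evy measure $\alpha y^{-\alpha-1}dy$ on $(0,\infty)$.
\end{theorem}

If $p_n\sim(1+\delta)\log n/\log\log n$, these hypotheses hold for every $\alpha\in(0,2)$.

The example explains the threshold. For the pattern \eqref{eq:latin}, the matrix $M_n/\sqrt n$ has $k$ independent $N(0,1)$ eigenvalues, and the rest of it is a direct sum of Wigner matrices. The Wigner part contributes a variance of about $n4^p$ to the trace of the $p$-th power. If $k\approx e^p$, the normal eigenvalues contribute about $(2p)^p$, and they are too few to satisfy Lindeberg's condition. The two variances balance when $(p/2)^p=n$. (A different, random, arrangement of $n$ inputs with a semicircular spectrum is studied in \cite{BT}.)

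The harder task is to show that no pattern is worse than this one. For this we prove two theorems on general Gaussian matrices. Let $A_1,\dots,A_N$ be real symmetric $n\times n$ matrices, put $A(x)=\sum_ax_aA_a$, and let $X$ be a standard normal vector in $\R^N$. We call $A=A(X)$ a \emph{normalized Gaussian matrix} if
\begin{equation}\label{eq:norm}
\Big\|\sum_aA_a^2\Big\|\le1\qquad\text{and}\qquad\|A(x)\|_{\HS}\le|x|\quad\text{for all }x\in\R^N .
\end{equation}
Here $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

\begin{theorem}\label{thm:criterion}
Let $W_n$ be the trace of the $p_n$-th power of a normalized Gaussian matrix of order $n$, where $p_n$ is even and $n\le p_n^{3p_n}$. If
$$
\frac{\log\var W_n-p_n\log(2p_n)}{\sqrt{p_n}}\to+\infty,
$$
then $\widehat W_n\to N(0,1)$ in total variation.
\end{theorem}

Near the threshold, $\|A\|$ may be of order $\sqrt{\log n}$, which is much larger than $\sqrt{2p}$. Bounds on the spectral norm are therefore too crude for Theorem \ref{thm:criterion}. The next theorem takes their place. It says that large eigenvalues, if present, force a correspondingly large variance.

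\begin{theorem}\label{thm:large}
There are absolute constants $C$ and $p_0$ with the following property. If $A$ is a normalized Gaussian matrix of order $n$ with eigenvalues $\lambda_i$, $p\ge p_0$ is even and $n\le p^{3p}$, then
$$
\E\sum_{i:\,|\lambda_i|>\sqrt{2p}}\lambda_i^{2p}\le C\big(1+\var\Tr(A^p)\big).
$$
\end{theorem}

Section \ref{sec:clt} derives Theorems \ref{thm:clt} and \ref{thm:criterion} from Theorem \ref{thm:large}. Section \ref{sec:example} analyses the examples and proves Theorems \ref{thm:fail} and \ref{thm:stable}. Theorem \ref{thm:large} is proved in the appendix. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and we usually write $p$ for $p_n$.

\section{Proofs of Theorem \ref{thm:clt} and Theorem \ref{thm:criterion}}\label{sec:clt}

For a normalized Gaussian matrix $A$ and an even $p$, we write
$$
W=\Tr(A^p),\quad\sigma^2=\var W,\quad t=\sqrt{2p},\quad
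\mu=\E\sum_i\delta_{\lambda_i},\quad T(\ell)=\int_{(\ell,\infty)}x^{2p}\,d\mu(x).
$$
The measure $\mu$ is symmetric and has mass $n$.

We recall some standard facts of Gaussian analysis; see \cite{NP}. Let $\partial_a^*=x_a-\partial_a$, and let $\cN=\sum_a\partial_a^*\partial_a$ be the number operator, so that $e^{-u\cN}$ is the Ornstein--Uhlenbeck semigroup. For $F$ and $G$ in the Gaussian Sobolev space,
\begin{equation}\label{eq:cov}
\Cov(F,G)=\E\langle\nabla F,(1+\cN)^{-1}\nabla G\rangle,\qquad
(1+\cN)^{-1}=\int_0^\infty e^{-u}e^{-u\cN}du .
\end{equation}
This implies the Poincar\'e inequality $\var F\le\E|\nabla F|^2$. If $F$ is a polynomial of degree at most $p$, its Hermite expansion gives
\begin{equation}\label{eq:poly}
\E|\nabla F|^2\le p\var F,\qquad\E\|\nabla^2F\|_{\HS}^2\le p^2\var F .
\end{equation}

Now let $f\in C^2(\R)$ and $F=\Tr f(A)$. Write $f'[x,y]=(f'(x)-f'(y))/(x-y)$, with $f'[x,x]=f''(x)$. Taking matrix entries in an orthonormal eigenbasis of $A$, we have (see \cite[Chapter V]{Bh})
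\begin{equation}\label{eq:deriv}
\langle\nabla F,y\rangle=\Tr[f'(A)A(y)],\qquad
\partial_a\partial_bF=\sum_{i,j}f'[\lambda_i,\lambda_j](A_a)_{ij}(A_b)_{ij}.
\end{equation}
Together with \eqref{eq:norm}, this gives
\begin{equation}\label{eq:bounds}
|\nabla F|^2\le\Tr f'(A)^2,\qquad\|\nabla^2F\|\le\sup_{|x|\le\|A\|}|f''(x)| .
\end{equation}

We use the following two known inequalities.

\begin{result}[Gaussian case of Theorem 2.2 in \cite{Ch}]\label{res:poincare}
If $F$ is a nonconstant polynomial in $X$, then
$$
d_{TV}(\widehat F,N(0,1))\le\frac{2\sqrt5\,(\E|\nabla F|^4)^{1/4}(\E\|\nabla^2F\|^4)^{1/4}}{\var F}.
$$
\end{result}

\begin{result}[Maurey and Pisier; Theorem 2.2 in \cite{Pi}]\label{res:pisier}
Let $F$ be a Lipschitz $C^1$ map from $\R^N$ to a finite-dimensional space, and let $\Phi\ge0$ be a convex function on that space. If $X'$ is an independent copy of $X$, then
$\E\Phi(F(X)-\E F(X))\le\E\Phi(\frac\pi2DF(X)X')$.
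\end{result}

The first lemma contains everything that we need to know about the pattern.

\begin{lemma}\label{lem:pattern}
If $M_n$ is a Gaussian matrix with a $(\Delta,K)$-pattern, then $A=M_n/\sqrt{\Delta n}$ is normalized. For every even $p\ge2$,
$$
\sigma^2\ge\frac{n}{4Kp}\Big(\frac4\Delta\Big)^p .
$$
\end{lemma}

The other two lemmas are dimension-free estimates.

\begin{lemma}\label{lem:fock}
(i) If the first condition in \eqref{eq:norm} holds, then $\|\E\exp(A^2/8)\|\le2$.

(ii) Suppose that $A$ is normalized, $f\in C^2(\R)$ and $f'(x)=xf_0(x)$, where $f_0$ is continuous and of polynomial growth. Then $\var\Tr f(A)\le4\,\E\Tr f_0(A)^2$.
\end{lemma}

\begin{lemma}\label{lem:decay}
If $A$ is normalized, $t\ge12$ and $t+1\le\ell\le2t$, then
$$
T(\ell)\le2e^{-(\ell-t-1)^2/2}\,T(t).
$$
\end{lemma}

We take these lemmas and Theorem \ref{thm:large} for granted for the moment and prove the two theorems.

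\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Since $n\le p^{3p}$, we have $p\to\infty$. Write $\sigma^2=t^{2p}e^{\omega\sqrt p}$, where $\omega\to\infty$, and set $\ell=t+\min(\sqrt\omega,\sqrt t)$. Using $(\ell+1)^p\le t^pe^{(\ell+1-t)\sqrt p}$, Lemma \ref{lem:decay} and Theorem \ref{thm:large}, we get for large $n$
\begin{equation}\label{eq:levels}
\ell+1\le2t,\qquad(\ell+1)^p\le e^{-\sqrt p}\sigma,\qquad T(\ell)=o(\sigma^2).
\end{equation}

\noindent{\bf Truncation:} Put $\ell_1=\ell$ and $\ell_2=\ell+1$. For $i=1,2$, define $f_i$ by $f_i(0)=f_i'(0)=0$ and
$$
f_i''(x)=p(p-1)\min(|x|,\ell_i)^{p-2}.
$$
Let $r_i(x)=x^p-f_i(x)$, so that $|r_i'(x)|\le p|x|^{p-1}\mathbf 1_{\{|x|>\ell_i\}}$. Then $W=U_i+V_i$, where $U_i=\Tr f_i(A)$ and $V_i=\Tr r_i(A)$. By Lemma \ref{lem:fock}(ii) and $\ell^2\ge2p$,
\begin{equation}\label{eq:V}
\var V_i\le8p^2\ell^{-4}T(\ell)=o(\sigma^2),\qquad
\E\Tr r_i'(A)^2\le2p^2\ell^{-2}T(\ell)\le p\sigma^2 .
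\end{equation}
From \eqref{eq:poly}, \eqref{eq:bounds} and \eqref{eq:V} we obtain
$$
\E|\nabla U_i|^2\le4p\sigma^2,\qquad\|\nabla^2U_i\|\le\beta_i:=p\,\ell_i^p .
$$
Let $Z=(1+\cN)^{-1}\nabla U_1$. By the integral formula in \eqref{eq:cov}, $\E|Z|^2\le4p\sigma^2$, and the Jacobian satisfies $\|DZ\|\le\beta_1$ everywhere. Also $\E Z=\E\nabla U_1=0$, because $U_1$ is an even function of $X$.

If $\phi\in C^1$ and both $\phi$ and $\phi'$ are bounded, \eqref{eq:cov} gives
$$
\E[\widehat W\phi(\widehat W)]
=\sigma^{-2}\,\E[\phi'(\widehat W)\langle\nabla W,Z\rangle]
+\sigma^{-1}\Cov(\phi(\widehat W),V_1).
$$
Stein's method bounds $d_{TV}(\widehat W,N(0,1))$ by the supremum of $|\E[\phi'(\widehat W)-\widehat W\phi(\widehat W)]|$ over such $\phi$ with $|\phi|\le2$ and $|\phi'|\le2$; see \cite[Section 3.3]{NP}. In view of \eqref{eq:V}, it suffices to show that
\begin{equation}\label{eq:goal}
\E|\langle\nabla U_2,Z\rangle-\sigma^2|=o(\sigma^2)\qquad\text{and}\qquad
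\E|\langle\nabla V_2,Z\rangle|=o(\sigma^2).
\end{equation}

\noindent{\bf The first term:} The mean of $\langle\nabla U_2,Z\rangle$ is $\Cov(U_2,U_1)$, which is $(1+o(1))\sigma^2$ by \eqref{eq:V}. Its gradient has length at most $\beta_2|Z|+\beta_1|\nabla U_2|$. By the Poincar\'e inequality its standard deviation is at most $4\beta_2\sqrt p\,\sigma$, and this is $o(\sigma^2)$ by \eqref{eq:levels}.

\vspace{.1cm}
\noindent{\bf The second term:} By \eqref{eq:deriv}, $|\langle\nabla V_2,Z\rangle|\le\Theta\|A(Z)\|$, where $\Theta=\Tr|r_2'(A)|$. From \eqref{eq:levels} and \eqref{eq:V},
$$
\E\Theta\le2p(\ell+1)^{-p-1}T(\ell)\le p(\ell+1)^{-p}\sigma^2,\qquad\E\Theta^2\le np\sigma^2 .
$$
Given $X$, the Gaussian vector $\beta_1^{-1}DZ(X)X'$ has covariance at most the identity. Hence the matrix $A(\beta_1^{-1}DZ(X)X')$ satisfies the first condition in \eqref{eq:norm}. Apply Result \ref{res:pisier} to the map $x\mapsto A(Z(x))$ and the convex function $\Phi(B)=\Tr\exp(B^2/(20\beta_1^2))$. Since $8(\pi/2)^2\le20$, Lemma \ref{lem:fock}(i) yields
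$$
\E\exp\big(\|A(Z)\|^2/(20\beta_1^2)\big)\le2n .
$$
Thus $\E[\|A(Z)\|^2;\|A(Z)\|>p\beta_1]\le2np^2\beta_1^2e^{-p^2/20}$. Splitting according to whether $\|A(Z)\|\le p\beta_1$, we find
$$
\E|\langle\nabla V_2,Z\rangle|
\le p^3\Big(\frac{\ell}{\ell+1}\Big)^p\sigma^2+2np^2e^{-p^2/40}\beta_1\sigma .
$$
Here $(\ell/(\ell+1))^p\le e^{-t/4}$, $\beta_1\le\sigma$ and $n\le p^{3p}$. The right side is therefore $o(\sigma^2)$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We may replace $M_n$ by $A=M_n/\sqrt{\Delta n}$. By Lemma \ref{lem:pattern},
$$
\frac{\log\sigma^2-p\log(2p)}{\sqrt p}\ge D_n-\frac{\log(4Kp)}{\sqrt p}\to+\infty .
$$
So Theorem \ref{thm:criterion} takes care of those $n$ for which $n\le p^{3p}$.

For the remaining $n$ we have $p\le(\frac13+o(1))\log n/\log\log n$, and the argument of \cite{Ch} and \cite{AS} is enough. Lemma \ref{lem:fock}(i) gives $\E e^{\|A\|^2/8}\le2n$. As $p\le\log n$, it follows that $(\E(1+\|A\|)^{4p})^{1/2}\le(C\log n)^p$. By \eqref{eq:bounds}, $|\nabla W|\le p\sqrt n\|A\|^{p-1}$ and $\|\nabla^2W\|\le p^2\|A\|^{p-2}$. Result \ref{res:poincare} and Lemma \ref{lem:pattern} now give
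$$
d_{TV}(\widehat W,N(0,1))\le\frac{CKp^4(C\Delta\log n)^p}{\sqrt n}\le n^{-1/6+o(1)},
$$
which tends to zero.
\end{proof}

We turn to the three lemmas.

\begin{proof}[Proof of Lemma \ref{lem:pattern}]
Let $E_a$ be the $0$--$1$ matrix marking the positions of the symbol $a$, so that $A_a=E_a/\sqrt{\Delta n}$. The $E_a$ have disjoint supports of size at most $\Delta n$, which gives the second condition in \eqref{eq:norm}. The symmetric matrix $\sum_aE_a^2$ has nonnegative entries, and its $i$-th row sum is $\#\{(j,l):L(i,j)=L(j,l)\}\le\Delta n$. This gives the first condition.

Put $m=p/2$. By Wick's formula, $\E\Tr(M_n^p)$ is the sum, over pairings of $p$ steps, of the number of closed walks on $\{1,\dots,n\}$ whose paired steps carry equal symbols. For a noncrossing pairing there are $n^{m+1}$ closed walks in which paired steps are reverses of each other. Hence
$$
\E W\ge\frac n{\Delta^m}\cdot\frac1{m+1}\binom{2m}m\ge\frac n{\Delta^m}\cdot\frac{4^m}{4m^{3/2}} .
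$$
Since $W$ is homogeneous of degree $p$, Gaussian integration by parts gives $\Cov(W,|X|^2)=\E\langle X,\nabla W\rangle=p\,\E W$. Also $\var|X|^2=2N\le2Kn$. By the Cauchy--Schwarz inequality $\sigma^2\ge p^2(\E W)^2/(2Kn)$, and the stated bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fock}]
We use a matrix version of the usual bound of a field operator by the number operator. Suppose that $\|\sum_aA_a^2\|\le1$ and that $F:\R^N\to\R^n$ is a polynomial. Since $x_a=\partial_a+\partial_a^*$,
$$
AF=\sum_aA_a\partial_aF+\sum_a\partial_a^*(A_aF).
$$
The squared length of the first sum is at most $\sum_a|\partial_aF|^2$. For the second sum we use the standard estimate
$\E|\sum_a\partial_a^*u_a|^2\le\sum_a\E|u_a|^2+\sum_{a,b}\E|\partial_bu_a|^2$,
together with $\sum_a|A_ay|^2\le|y|^2$. We obtain
\begin{equation}\label{eq:fock}
\E|AF|^2\le4\Big(\E|F|^2+\sum_a\E|\partial_aF|^2\Big).
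\end{equation}
By approximation this holds on the Gaussian Sobolev space. Applied to each column, it also holds for matrix-valued $F$ with the Hilbert--Schmidt norm.

(i) Take $F=A^jy$ with $y\in\R^n$ fixed. By \eqref{eq:poly} and \eqref{eq:fock}, $\E|A^{j+1}y|^2\le4(j+1)\E|A^jy|^2$. Therefore $\|\E A^{2j}\|\le4^jj!$, and summing the exponential series proves the claim.

(ii) Let $U=\Tr f(A)$ and $Z=(1+\cN)^{-1}\nabla U$. By \eqref{eq:cov},
$$
\var U=\E\langle\nabla U,Z\rangle=\E|Z|^2+\sum_a\E|\partial_aZ|^2 .
$$
With $F=A(Z)$, \eqref{eq:norm} and \eqref{eq:fock} give $\E\|AF\|_{\HS}^2\le4\var U$. By \eqref{eq:deriv},
$$
\var U=\E\Tr[f_0(A)AF]\le\big(\E\Tr f_0(A)^2\big)^{1/2}(4\var U)^{1/2},
$$
which is the required inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
We localize the integration by parts proof of the noncommutative Khintchine inequality; see \cite{Tr}. For $s>0$, let $G(s)=\int(x-s)_+^2\,d\mu(x)$ and $f(x)=(x-s)_+^3/3$. Since $f''$ is convex, $f'[x,y]\le(f''(x)+f''(y))/2$. Moreover $f''\ge0$, and $\sum_{a,j}(A_a)_{ij}^2\le1$ for each $i$ in every orthonormal basis. Gaussian integration by parts and \eqref{eq:deriv} therefore give
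$$
sG(s)\le\E\Tr[Af'(A)]=\E\sum_a\partial_a^2\Tr f(A)\le\E\Tr f''(A)=-G'(s).
$$
So $e^{s^2/2}G(s)$ is nonincreasing. Put $w(s)=s^{2p-3}G(s)$. For $s\ge t$ and $u\ge0$ we have $(1+u/s)^{2p-3}\le e^{su}$, and hence
\begin{equation}\label{eq:shift}
w(s+u)\le e^{-u^2/2}w(s).
\end{equation}

Let $\zeta$ have the density $z^{2p-3}(1-z)^2/c_p$ on $[0,1]$, where $c_p$ is the normalizing constant. By Fubini's theorem, for $y>0$,
$$
\int_y^\infty w(s)\,ds=c_p\int_{(y,\infty)}x^{2p}\,\P(\zeta>y/x)\,d\mu(x).
$$
For $y=t$ the right side is at most $c_pT(t)$. For $y=\ell-1$ and $x>\ell$, Markov's inequality and $\E(1-\zeta)=3/(2p+1)$ give
$$
\P(\zeta>y/x)\ge\P(1-\zeta<1/\ell)\ge1-3\ell/t^2\ge1/2 .
$$
Thus $c_pT(\ell)\le2\int_{\ell-1}^\infty w(s)\,ds$. The lemma follows from \eqref{eq:shift} with $u=\ell-1-t$.
\end{proof}

\section{Proofs of Theorem \ref{thm:fail} and Theorem \ref{thm:stable}}\label{sec:example}

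Both theorems follow from the next lemma, with different choices of $k$. We prove the lemma after them.

\begin{lemma}\label{lem:example}
Let $n$ and $k$ be powers of two, with $k\le n^{1/8}$ and $n$ large enough in terms of $\Delta$. There is a $(\Delta,1)$-pattern of order $n$ such that $A=M_n/\sqrt{\Delta n}$ satisfies, for every even $p\ge2$,
$$
\Tr(A^p)=S+R,\qquad S=\gamma^p\sum_{i=1}^kg_i^p,\qquad
\var R\le\frac{p^2n}{\Delta^{p-1}}\Big(2+C\sqrt{p/k}\Big)^{2p}.
$$
Here $g_1,\dots,g_k$ are independent standard normal variables, and $\gamma>0$ is a constant with $1-\Delta n^{-7/8}\le\gamma^2\le1$. For $\Delta=1$ the pattern is \eqref{eq:latin}.
\end{lemma}

In particular,
\begin{equation}\label{eq:R}
\var R\le C\Delta p^2n(4/\Delta)^p\qquad\text{if }k\ge p^3 .
\end{equation}
Below, $g$ is a standard normal variable. By Stirling's formula,
$$
\var(g^p)\sim\E g^{2p}\sim\sqrt2\,(2p/e)^p\qquad\text{as }p\to\infty .
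$$

\subsection{Proof of Theorem \ref{thm:fail}}
Choose $\theta\ge0$ with $D_n\le\theta$ for all $n$, that is,
$$
n(4/\Delta)^p\le(2p)^pe^{\theta\sqrt p}.
$$
This forces $p\to\infty$. Apply Lemma \ref{lem:example} with the largest power of two $k$ that satisfies
$$
k\le\min\big(e^{p+(\theta+1)\sqrt p},\,n^{1/8}\big).
$$
Then $k\to\infty$. We first check that $\var R=o(\var S)$.

\vspace{.1cm}
\noindent{\bf Case I ($e^{p+(\theta+1)\sqrt p}\le n^{1/8}$):} Here $p\le\log n$, so $\gamma^{2p}\to1$ and $\var S\ge c(2p)^pe^{(\theta+1)\sqrt p}$. On the other hand, $\var R\le C\Delta p^2(2p)^pe^{\theta\sqrt p}$ by \eqref{eq:R}.

\vspace{.1cm}
\noindent{\bf Case II ($e^{p+(\theta+1)\sqrt p}>n^{1/8}$):} Here $n\le e^{9p}$ for large $n$. Since $k\to\infty$, Lemma \ref{lem:example} gives $(\var R)^{1/p}=o(p)$, whereas $(\var S)^{1/p}\ge cp$.

\vspace{.1cm}
It follows that $\widehat W_n-\widehat S\to0$ in $L^2$. Let $\tau^2=k\var(g^p)$. The choice of $k$ gives $(2\tau)^{2/p}\le2p+O(\sqrt p)$. Since $\E g^p\le\tau$, on the event $\{g^p>2\tau\}$ we have $g^p-\E g^p\ge g^p/2>\tau$. Consequently
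$$
\frac k{\tau^2}\,\E\big[(g^p-\E g^p)^2;\,|g^p-\E g^p|>\tau\big]
\ge\frac{\E[g^{2p};\,g^p>2\tau]}{4\,\E g^{2p}}
=\frac14\,\P\big(\chi^2_{2p+1}>(2\tau)^{2/p}\big).
$$
The right side is bounded away from zero, by the CLT for the chi-square distribution. So Lindeberg's condition fails along every subsequence. The summands of $S$ are independent and identically distributed, and their number tends to infinity. By Feller's converse to Lindeberg's theorem, no subsequence of $\widehat S$ converges in distribution to $N(0,1)$. The same is then true of $\widehat W_n$. \qed

\subsection{Proof of Theorem \ref{thm:stable}}
Again $p\to\infty$. Let $k$ be the largest power of two not exceeding $e^{\alpha p/2}$. Then $k\le n^{1/8}$, so Lemma \ref{lem:example} applies, and $\gamma^{2p}\to1$. Define $b$ by $k\P(|g|>b)=1$, so that $b^2\sim2\log k\sim\alpha p$. By \eqref{eq:R} and the hypothesis on $pn^{-1/p}$,
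$$
\frac{\var R}{(\gamma b)^{2p}}\le C\Delta p^2\Big(\frac{4n^{1/p}}{\Delta b^2}\Big)^p\to0 .
$$
It remains to find the limit of $S/(\gamma b)^p=\sum_{i\le k}(g_i/b)^p$. This is a sum of the kind studied in \cite{BBM}, \cite{Ja} and \cite{Sc}, and we give the short verification. For $y>0$, the normal tail asymptotics give
$$
k\P\big((g/b)^p>y\big)\sim\exp\big(-b^2(y^{2/p}-1)/2\big)\to y^{-\alpha}.
$$
Since $\alpha<2$, there is $c_\alpha>0$ such that, for large $n$, the logarithmic derivative of $x^{2p}e^{-x^2/2}$ is at least $c_\alpha b$ on $(0,b]$. For fixed $0<y\le1$ and $x_0=by^{1/p}$, it follows that
$$
k\E\big[(g/b)^{2p};\,|g|\le x_0\big]
\le\frac{ky^2e^{-x_0^2/2}}{c_\alpha b}
\le\frac{Cy^2}{c_\alpha}\,k\P(|g|>x_0)\to\frac C{c_\alpha}\,y^{2-\alpha}.
$$
The last expression tends to zero with $y$. These are the classical conditions \cite[\S25]{GK} under which the suitably centred sums converge to an infinitely divisible law with no Gaussian part and with L\'evy measure $\alpha y^{-\alpha-1}dy$ on $(0,\infty)$. \qed

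\subsection{Proof of Lemma \ref{lem:example}}
Put $q=n/k\ge k^7$, and take $\F$, $V$ and $I$ as in \eqref{eq:latin}. Let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character.

\vspace{.1cm}
\noindent{\bf The pattern:} We partition $\F$ into classes of size $\Delta$, with at most one smaller class, and write $[z]$ for the class of $z$. We claim that this can be done so that
\begin{equation}\label{eq:partition}
\Big|\sum_{z\ne z',\ [z]=[z']}\chi(\xi z+\xi'z')\Big|\le C\Delta\sqrt{q\log q}
\qquad\text{for all }\xi,\xi'\ne0 .
\end{equation}
For $\Delta=1$ the sum is empty. In general, list $\F$ in a uniformly random order and cut the list into consecutive classes. The sum has at most $\Delta q$ terms, each with mean of absolute value at most $1/(q-1)$. A transposition of the list changes the sum by at most $8\Delta$. Azuma's inequality for random permutations and a union bound over $(\xi,\xi')$ show that \eqref{eq:partition} holds with positive probability.

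Fix such a partition and put
$$
L\big((i,u),(j,w)\big)=\big(i+j,\ [ij(u+w)]\big).
$$
This array comes from the Latin square \eqref{eq:latin} by merging symbols in groups of at most $\Delta$. It is therefore a $(\Delta,1)$-pattern.

\vspace{.1cm}
\noindent{\bf Block diagonalization:} For $a\in V$ and $\xi\in\F$, let
$$
Y_{a,\xi}=q^{-1/2}\sum_{z\in\F}\chi(\xi z)X_{(a,[z])} .
$$
The substitution $w=u+z/(ij)$ gives
$$
\sum_wX_{(i+j,[ij(u+w)])}\,\chi(\xi w)=\sqrt q\,\chi(\xi u)\,Y_{i+j,\,\xi/(ij)} .
$$
Hence $A$ preserves each of the $q$ mutually orthogonal spaces of functions of the form $(j,w)\mapsto\varphi(j)\chi(\xi w)$. It is thus orthogonally equivalent, by a nonrandom change of basis, to the direct sum of the $k\times k$ matrices
$$
B_\xi=\frac1{\sqrt{\Delta k}}\big(Y_{i+j,\,\xi/(ij)}\big)_{i,j\in I},\qquad\xi\in\F .
$$

\noindent{\bf The block $\xi=0$:} The $Y_{a,0}$ are independent centred normal variables. Their common variance, which we call $\Delta\gamma^2$, is $q^{-1}$ times the sum of the squared class sizes. Therefore $1-\Delta/q\le\gamma^2\le1$. After translating $I$ to $V$, the matrix $B_0$ is a convolution operator on $V$. Its eigenvalues are $(\Delta k)^{-1/2}\sum_a\eta(a)Y_{a,0}$, where $\eta$ ranges over the characters of $V$. These characters are real and orthogonal, so the eigenvalues are independent $N(0,\gamma^2)$ variables. We take $S=\Tr(B_0^p)$.

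\vspace{.1cm}
\noindent{\bf The blocks $\xi\ne0$:} The sum and the product of $i$ and $j$ determine the unordered pair $\{i,j\}$. So different unordered pairs give different indices $(i+j,\xi/(ij))$. Variables $Y_{a,\xi'}$ with different values of $a$ are independent. For the same $a$ and nonzero $\xi',\xi''$, \eqref{eq:partition} gives
$$
|\Cov(Y_{a,\xi'},Y_{a,\xi''})-\mathbf 1_{\{\xi'=\xi''\}}|\le C\Delta\sqrt{(\log q)/q}.
$$
At most $k$ pairs have a given sum. Thus the entries of $\sqrt{\Delta k}\,B_\xi$ on and above the diagonal have a covariance matrix of norm at most $1+C\Delta k\sqrt{(\log q)/q}$. This is at most $1+1/k$ for large $n$. (For $\Delta=1$ these entries are exactly independent and standard normal.)

By adding an independent centred Gaussian matrix, we can therefore turn $\sqrt\Delta\,B_\xi$ into $\sqrt{1+1/k}\,G_k$, where $G_k$ is a GOE matrix with off-diagonal variance $1/k$. It is known that $\P(\|G_k\|\ge2+y)\le2e^{-ky^2/4}$ for $y>0$ \cite[Theorem II.11]{DS}. By Jensen's inequality,
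$$
\E\|B_\xi\|^{2p-2}\le\Delta^{1-p}\big(2+C\sqrt{p/k}\big)^{2p-2}.
$$
Let $R=\sum_{\xi\ne0}\Tr(B_\xi^p)$. The direct sum of these blocks is a normalized Gaussian matrix, being a direct summand of $A$. The Poincar\'e inequality and \eqref{eq:bounds} give $\var R\le p^2\sum_{\xi\ne0}\E\Tr(B_\xi^{2p-2})$, and the lemma follows. \qed

\subsection{Concluding remarks}
The proof of Result \ref{res:known} uses three properties of the matrix. The covariance matrix of its entries has norm $O(n)$, its spectral norm is $O(\sqrt{n\log n})$, and $\var\Tr(M_n^p)\ge n^{p+1}/(Cp)^{p+1}$. By Lemmas \ref{lem:pattern} and \ref{lem:fock}, our examples have all three properties. So no argument based on these properties alone can reach $p=(1+\delta)\log n/\log\log n$. We make no claim that an individual classical pattern, such as the Hankel pattern, loses its CLT at this point. Also, the counterexamples have been constructed only when $n$ is a power of two.

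The restrictions on the parity of $p$ and on the number of symbols cannot simply be dropped from Theorem \ref{thm:clt}. For fixed odd $p\ge3$, the Hankel matrix already has non-Gaussian fluctuations \cite{KMS1}. For a Wigner pattern whose diagonal carries a single variable $X_0$, the term $nX_0^2$ makes $\Tr(M_n^2)$ non-Gaussian in the limit.

\section{Appendix}

We prove Theorem \ref{thm:large}, keeping the notation of Section \ref{sec:clt}. The idea is to run the Ornstein--Uhlenbeck flow for a short time. The drift pulls large eigenvalues inwards, so by stationarity the noise must push others outwards. Noise that acts freely is too weak to do this. The failure of freeness is in turn controlled by the Hessian of $W$, and hence by $\sigma^2$. We need the following inequality of Bandeira, Boedihardjo and van Handel.

\begin{result}[Theorem 2.7 and (1.10) in \cite{BBvH}]\label{res:free}
Let $B=\sum_aX_aB_a$, where the $B_a$ are real symmetric $d\times d$ matrices. Suppose that $\|\sum_aB_a^2\|\le1$ and that $\|\sum_ay_aB_a\|_{\HS}\le v|y|$ for all $y$. Then, for every integer $r\ge1$,
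$$
\E\Tr(B^{2r})\le d\,\big(2+2r^{3/4}v^{1/2}\big)^{2r}.
$$
\end{result}

From now on $p$ is larger than a suitable absolute constant. Put
$$
\eps=\frac{54}t,\qquad\rho=\sqrt{1-\eps^2},\qquad u_s(x)=\frac{|s-\rho x|}\eps .
$$
With entries taken in an orthonormal eigenbasis of $A$, define
$$
\Gamma_{ijkl}=\sum_a(A_a)_{ij}(A_a)_{kl},\qquad
I_{s,J}=\{i:u_s(\lambda_i)<8\cdot2^J\},\qquad
Q_{s,J}=\sum_{i,j,k,l\in I_{s,J}}\Gamma_{ijkl}^2 .
$$

\begin{lemma}\label{lem:level}
There is an absolute constant $J_0$ such that, for all $s\ge t/2$ and all integers $J\ge J_0$,
$$
\mu(s,s+\eps]\le256\cdot64^J\,\E Q_{s,J}
+9e^{-2^{J/2}}\int e^{-u_s(x)^{3/2}/16}\,d\mu(x).
$$
\end{lemma}

We first deduce the theorem, by summing this inequality with suitable weights.

\begin{proof}[Proof of Theorem \ref{thm:large}]
Let $\mathcal G=(t+\eps\mathbb Z)\cap[t/2,2t]$ and $\mathcal G_0=\{s\in\mathcal G:|s-t|\le t/4\}$. With $\Lambda=(\log t)^2$, put
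$$
\psi(s)=s^{2p}e^{-\Lambda|s-t|^3/t},\qquad
\kappa_s=1+\frac{\Lambda|s-t|^2}{t^2},\qquad
\Sigma=\sum_{s\in\mathcal G}\psi(s)\,\mu(s,s+\eps].
$$
Lemma \ref{lem:decay} gives $T(t+3)\le T(t)/2$. If $s\in\mathcal G\cap[t,t+3]$ and $x\in(s,s+\eps]$, then $x^{2p}\le C\psi(s)$. Hence $T(t)\le C\Sigma$, and it is enough to prove that $\Sigma\le C(1+\sigma^2)$.

\vspace{.1cm}
\noindent{\bf Negligible terms:} We have $\log n\le3t^2\log t$. So $\mathcal G\setminus\mathcal G_0$ contributes at most $n(2t)^{t^2}e^{-\Lambda t^2/64}\le1$ to $\Sigma$. To each $s\in\mathcal G_0$ we apply Lemma \ref{lem:level}, with a value $J_s$ to be chosen. If $x$ lies in none of the intervals $(s',s'+\eps]$ with $s'\in\mathcal G$, then $u_s(x)\ge ct^2$. After multiplying by $\psi(s)$ and summing over $s\in\mathcal G_0$, such $x$ contribute at most $9nt^2(2t)^{t^2}e^{-ct^3}\le1$.

\vspace{.1cm}
\noindent{\bf Absorbing the integral:} Let $s\in\mathcal G_0$, $s'\in\mathcal G$ and $x\in(s',s'+\eps]$, and put $d=|s-s'|/\eps\le t^2$. Since $|x-\rho x|\le3t\eps^2=162\eps$, we have $d\le u_s(x)+163$. Thus $u_s(x)^{3/2}/16\ge d^{3/2}/32-C$. Using $(y+z)^3-y^3\le5y^2z+5z^3$ for $y,z\ge0$, we also get
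$$
\log\frac{\psi(s)}{\psi(s')}
\le108d+\frac{5\Lambda}t\big(|s-t|^2\eps d+\eps^3d^3\big)
\le C\kappa_sd+\frac{C\Lambda}t\,d^{3/2}.
$$
For large $t$ the last term is at most $d^{3/2}/64$. Moreover $(C\kappa_s+1)d-d^{3/2}/64$ is bounded above by a constant times $\kappa_s^3$, uniformly in $d\ge0$. So there is an absolute constant $C_1$ such that
$$
\psi(s)\,e^{-u_s(x)^{3/2}/16}\le\psi(s')\,e^{C_1\kappa_s^3-d}.
$$
Let $J_s$ be the least integer $J\ge J_0$ with $2^{J/2}\ge C_1\kappa_s^3+5$. Then $2^{J_s}\le C\kappa_s^6$. Since $9e^{-5}\sum_{m\in\mathbb Z}e^{-|m|}<1/2$, we conclude that
\begin{equation}\label{eq:absorb}
\Sigma\le2+\frac\Sigma2+256\sum_{s\in\mathcal G_0}64^{J_s}\psi(s)\,\E Q_{s,J_s}.
\end{equation}

\noindent{\bf Comparison with the Hessian:} Let $h_{ij}=f'[\lambda_i,\lambda_j]$ for $f(x)=x^p$. These numbers are nonnegative because $p$ is even. By \eqref{eq:deriv},
$$
\|\nabla^2W\|_{\HS}^2=\sum_{i,j,k,l}h_{ij}h_{kl}\,\Gamma_{ijkl}^2 .
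$$
Let $s\in\mathcal G_0$. For $i\in I_{s,J_s}$ we have $|\lambda_i-s|\le C\kappa_s^6\eps$, and in particular $\lambda_i\in[t/2,2t]$. If $i,j\in I_{s,J_s}$, then $h_{ij}=p(p-1)y^{p-2}$ for some $y$ between $\lambda_i$ and $\lambda_j$. As $y^2\le8p$ and $p\eps/t=27$, it follows that $h_{ij}\ge p\,s^pe^{-C\kappa_s^6}$. For $i,j,k,l\in I_{s,J_s}$ we therefore have
$$
64^{J_s}\psi(s)\le\frac{h_{ij}h_{kl}}{p^2}
\exp\Big(C\kappa_s^6-\frac{\Lambda|s-t|^3}t\Big)\,e^{-|\lambda_i-s|/\eps}.
$$
The middle factor is bounded by an absolute constant, because $\kappa_s^6\le32+32\Lambda^6|s-t|^3/t^3$ and $\Lambda^5/t^2\to0$. Also $\sum_{s\in\mathcal G}e^{-|\lambda_i-s|/\eps}\le4$. Summing over $s$ and then over the four indices gives
$$
\sum_{s\in\mathcal G_0}64^{J_s}\psi(s)\,Q_{s,J_s}\le\frac C{p^2}\,\|\nabla^2W\|_{\HS}^2 .
$$
By \eqref{eq:poly}, the expectation of the right side is at most $C\sigma^2$. Since $\Sigma$ is finite, \eqref{eq:absorb} yields $\Sigma\le C(1+\sigma^2)$.
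\end{proof}

The proof of Lemma \ref{lem:level} combines the Birman--Schwinger principle with a dyadic decomposition, in the spirit of Cwikel's eigenvalue bound \cite{Cw}. The device of removing the large eigenvalues of a covariance matrix before applying \cite{BBvH} is borrowed from Bansal, Jiang and Meka \cite{BJM}.

\begin{proof}[Proof of Lemma \ref{lem:level}]
Let $\nu(H,y)$ be the number of singular values of a matrix $H$ that exceed $y$. By Ky Fan's inequality,
\begin{equation}\label{eq:fan}
\nu(H+H',y+y')\le\nu(H,y)+\nu(H',y').
\end{equation}
Let $B=A(X')$ be an independent copy of $A$, and let $\E'$ denote expectation over $X'$ alone. The matrix $\rho A+\eps B$ has the same law as $A$.

Let $P_0$ be the spectral projection of $A$ on the eigenvalues with $u_s(\lambda_i)<16$. For $j\ge1$, let $P_j$ be the spectral projection on those with $8\cdot2^j\le u_s(\lambda_i)<16\cdot2^j$. Put
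$$
D=\sum_{j\ge0}8\cdot2^jP_j,\qquad\widetilde B=D^{-1/2}BD^{-1/2},\qquad\Pi=\sum_{j<J}P_j .
$$
Thus $\Pi$ projects on the eigenvectors indexed by $I_{s,J}$.

\vspace{.1cm}
\noindent{\bf Reduction to $\widetilde B$:} On the span of the eigenvectors with $\rho\lambda_i\le s-8\eps$, the quadratic form of $\rho A+\eps B-s$ is at most that of $\eps(B-D)$. By the min--max principle and Sylvester's law of inertia, the number of eigenvalues of $\rho A+\eps B$ above $s$ is at most
$$
\#\{i:\rho\lambda_i>s-8\eps\}+\nu(\widetilde B,1).
$$
Since $s-8\eps\ge t/3$, the inequality $\rho\lambda_i>s-8\eps$ implies
$$
\lambda_i>(s-8\eps)(1+\eps^2/2)\ge s-8\eps+t\eps^2/6=s+\eps .
$$
Taking expectations, we obtain
\begin{equation}\label{eq:BS}
\mu(s,s+\eps]\le\E\,\nu(\widetilde B,1).
\end{equation}

Choose $J_0$ so large that $\sum_{m\ge J_0}(2m+1)2^{-m/4}\le1/2$. Write $\widetilde B$ as the sum of $\Pi\widetilde B\Pi$ and the blocks $P_j\widetilde BP_{j'}$ with $m=\max(j,j')\ge J$. Apply \eqref{eq:fan} with the threshold $1/2$ for the first term and the threshold $2^{-m/4}$ for each block. This gives
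\begin{equation}\label{eq:split}
\nu(\widetilde B,1)\le\nu(\Pi B\Pi,4)
+2\sum_{j\ge0}\ \sum_{m\ge\max(j,J)}\nu\big(BP_j,\ 8\cdot2^{j/2+m/4}\big).
\end{equation}

\noindent{\bf The outer blocks:} By Jensen's inequality in an eigenbasis of $P_jB^2P_j$ on the range of $P_j$, we have $\nu(BP_j,y)\le e^{-y^2/8}\Tr(P_je^{B^2/8})$. Lemma \ref{lem:fock}(i) then gives $\E'\nu(BP_j,y)\le2e^{-y^2/8}\rank P_j$. So the $\E'$-expectation of the last term in \eqref{eq:split} is at most
\begin{equation}\label{eq:outer}
8\sum_{j\ge0}\exp\big(-8\cdot2^{j+\max(j,J)/2}\big)\rank P_j
\le8e^{-2^{J/2}}\sum_ie^{-u_s(\lambda_i)^{3/2}/16}.
\end{equation}
Here we used $8\cdot2^{j+\max(j,J)/2}\ge4\cdot2^{3j/2}+2^{J/2}$, and the bound $u_s(\lambda_i)^{3/2}/16\le4\cdot2^{3j/2}$ for the eigenvalues belonging to $P_j$.

\vspace{.1cm}
\noindent{\bf The central block:} Let $\Omega$ be the positive semidefinite $N\times N$ matrix with $\langle y,\Omega y\rangle=\|\Pi A(y)\Pi\|_{\HS}^2$. Then $\|\Omega\|_{\HS}^2=Q_{s,J}$. Put $v=8^{-J}/16$. Write $X'=Y+Y'$, where $Y$ is the orthogonal projection of $X'$ on the eigenvectors of $\Omega$ with eigenvalue greater than $v^2$. The sum of those eigenvalues is at most $v^{-2}Q_{s,J}$. Hence
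\begin{equation}\label{eq:big}
\E'\nu(\Pi A(Y)\Pi,1)\le\E'\|\Pi A(Y)\Pi\|_{\HS}^2\le256\cdot64^JQ_{s,J}.
\end{equation}
Given $A$, the matrix $\Pi A(Y')\Pi$ on the range of $\Pi$ satisfies the hypotheses of Result \ref{res:free} with this $v$. For $r=4^J$ we have $2r^{3/4}v^{1/2}=1/2$. Therefore
\begin{equation}\label{eq:small}
\E'\nu(\Pi A(Y')\Pi,3)\le(5/6)^{2\cdot4^J}\rank\Pi
\le e^{-2^{J/2}}\sum_ie^{-u_s(\lambda_i)^{3/2}/16}.
\end{equation}
The last step holds once $J_0$ is large enough, since $u_s(\lambda_i)^{3/2}/16\le2\cdot2^{3J/2}$ for $i\in I_{s,J}$. By \eqref{eq:fan}, $\E'\nu(\Pi B\Pi,4)$ is at most the sum of the bounds in \eqref{eq:big} and \eqref{eq:small}. Inserting this and \eqref{eq:outer} into \eqref{eq:split}, and using \eqref{eq:BS}, proves the lemma.
\end{proof}

\end{document}
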